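\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\saw}{saw}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Conditions for Global Proportional Neuro-Impulsive Control\\ of SISO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
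One integrate-and-fire neuron whose spikes are proportional to the plant output is known to stabilize, semi-globally, the single-input single-output (SISO) linear time-invariant (LTI) plants that static output feedback can stabilize. We study when the same controller works globally. For a plant $(A,B,C)$ with nonzero transfer function, we prove that some parameters give global exponential decay, with an overshoot polynomial in the initial state, if and only if the plant is minimum phase and either $CB>0$, or $CB=0$ and $CAB>0>CA^2B$. For plants without zeros on the imaginary axis, the same condition is necessary and sufficient for global asymptotic stability to be achievable. Under this condition, every spike gain $\alpha>0$ with $\alpha CB<2$ works once the bias current is large enough, and gives ultimate boundedness for every positive bias and threshold. From relative degree three on, every parameter choice leaves solutions that escape in finite time. Two inverted pendulum models illustrate the two outcomes.
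\end{abstract}

\section{Introduction}\label{sec:introduction}

A neuron answers a stronger stimulus by firing more often. Neuromorphic control turns this mechanism into a feedback law: an internal variable integrates the measured output, and the plant receives an impulse whenever that variable reaches a threshold. When the impulses have a fixed size, the natural goal is practical stability. It has been established for scalar plants \cite{petri2024}, for LTI plants \cite{petri2025,eilers2025}, for loops closed through spiking communication \cite{petri2026}, and for nonlinear plants whose analogue closed loop is Lipschitz and input-to-state stable \cite{eilers2026}.

Fernandez Lorden, Petri, Heemels, and Franci \cite{source} obtained convergence to the origin by making each impulse proportional to the output. They call the resulting loop a \emph{neuro-impulsive control system} (NICS). Their main theorem concerns unstable SISO LTI plants that are stabilizable by static output feedback (SOF). For every threshold and every compact set of initial conditions, it provides a bias and a spike gain that give asymptotic stability with that set in the basin of attraction. The bias grows with the set, and so does the firing rate at rest. Their simulations converge from outside the design set, and they suggest that trajectories may stay bounded for every bias and threshold when all large SOF gains are stabilizing and the jumps do not amplify the output.

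This leaves open whether one controller can serve all initial conditions. The difficulty is that both the size and the rate of the spikes grow with the output, so that the mean input is quadratic and the dwell times have no uniform lower bound. Systems modulated in more than one pulse parameter have a long history \cite{karetnyi1977,gelig1998}, and impulsive systems can be certified over a range of dwell times \cite{briat2013}. We know of no result in these lines that decides the question. In particular, a contraction argument that is uniform over all short dwell times must fail, because the jump matrix has the eigenvalue $1$ for plants of order two or more.

The first contribution of this paper is a global version of the theorem of \cite{source}, for the unmodified controller. It holds for minimum-phase plants with positive high-frequency gain that have relative degree one, or relative degree two and positive damping. The second contribution is a converse. No other plant admits global exponential decay with polynomial overshoot, and no other plant without imaginary-axis zeros admits global asymptotic stability. The converse covers all parameters, including those far from the regime in which the neuron emulates a continuous gain.

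The plant class is familiar from high-gain adaptive control \cite{corless1991}, and several of our tools have earlier sources. Cancelling jumps with the neuron state is the method of \cite{eilers2025,eilers2026}, which is related to the averaging of \cite{gelig1998}. Indefinite quadratic forms with a prescribed rate are used in dominance theory \cite{forni2019}, and homogeneous approximation at infinity in \cite{andrieu2008}. Our limit equation is of Emden--Fowler type. Its singular solutions are classical \cite{kiguradze1993}, and the idea of following its solutions from one zero to the next appears in \cite{astashova2014}. What has to be added here is control of the spiking error, which in relative degree two is pointwise as large as the damping.

Section~\ref{sec:preliminaries} gives notation and Section~\ref{sec:setup} the problem. Section~\ref{sec:analysis} states the intermediate results, from which Section~\ref{sec:main} derives the main theorem. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. The lemmas are proved in Appendix~\ref{app:proofs}.

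\section{Preliminaries}\label{sec:preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces. The letters $c$ and $M$ denote positive constants that may change from line to line. Hybrid solutions are understood as in \cite{goebel2012} and are always maximal. We omit the jump counter, so a bound stated at a jump time applies both before and after the jump. A superscript $+$ marks the value after a jump, and relations involving time derivatives hold almost everywhere along flows.

Our systems have state $\bz=(\bx,\xi)\in\R^n\times\R_{\ge0}$ and target set $\mathcal A=\{\mathbf 0\}\times[0,\Delta]$.

\begin{definition}[Global stability notions]\label{def:stability}
The system is \emph{globally asymptotically stable} (GAS) if $\mathcal A$ is stable and attracts every solution. It is \emph{ultimately bounded} if every solution is bounded and $\limsup_{t\to\infty}\norm{\bx(t)}$ has a bound common to all solutions. For $q\ge1$, it is \emph{globally exponentially stable with overshoot of order $q$} ($q$-GES) if there are $M,\gamma_0>0$ such that every solution satisfies
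\begin{equation}\label{eq:ges}
\norm{\bx(t)}\le Me^{-\gamma_0t}\bigl(\norm{\bx_0}+\norm{\bx_0}^q\bigr).
\end{equation}
\end{definition}

The case $q=1$ is ordinary global exponential stability. We also use the Poincar\'e--Miranda theorem \cite{kulpa1997}: a continuous map from a closed box in $\R^n$ to $\R^n$ has a zero if, for each $j$, its $j$th component is negative on one of the two faces normal to the $j$th axis and positive on the other.

\section{Control system setup and problem statement}\label{sec:setup}

The plant is
\begin{equation}\label{eq:plant}
\dot\bx=A\bx+Bu,\qquad y=C\bx,
\end{equation}
with $\bx\in\R^n$ and $u,y\in\R$. We assume throughout that $G(s)=C(sI-A)^{-1}B$ is not identically zero. This is automatic for an unstable SOF-stabilizable plant. Let $r$ be the relative degree and $b\coloneqq CA^{r-1}B\ne0$. A linear change of coordinates brings \eqref{eq:plant} to the Byrnes--Isidori form \cite{ilchmann2007}
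\begin{equation}\label{eq:normal}
\dot y_j=y_{j+1}\quad(0\le j<r-1),\qquad
\dot y_{r-1}=\sum_{j=0}^{r-1}a_jy_j+H\eta+bu,\qquad
\dot\eta=Q\eta+Py_0,
\end{equation}
where $y_j=CA^j\bx$, $\eta\in\R^{n-r}$, and $a_{r-1}=CA^rB/b$. We write $\by=(y_0,\dots,y_{r-1})$. The \emph{zeros} of the plant are the eigenvalues of $Q$, which include any hidden modes. If $n=r$, all terms containing $\eta$ are absent.

The NICS of \cite{source}, with threshold $\Delta>0$, bias $I_b>0$, and spike gain $\alpha>0$, is
\begin{equation}\label{eq:nics}
\begin{aligned}
\dot\bx&=A\bx, & \dot\xi&=|C\bx|+I_b, &&\text{if }\xi\in[0,\Delta],\\
\bx^+&=(I-\alpha BC)\bx, & \xi^+&=0, &&\text{if }\xi\ge\Delta.
\end{aligned}
\end{equation}
Each initial condition determines one solution, which has infinitely many jumps \cite{source}. While $|y|\le\bar y$, consecutive jumps are at least $\Delta/(I_b+\bar y)$ apart. A solution therefore continues for as long as it stays bounded. It follows that $q$-GES implies GAS, which implies ultimate boundedness, and that each of these properties excludes Zeno solutions. Note also that \eqref{eq:nics} is invariant under $\bx\mapsto-\bx$.

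Our problem is to identify the plants for which some $(\Delta,I_b,\alpha)$ gives a property of Definition~\ref{def:stability}. The answer involves the following condition.

\begin{assumption}[Uniform high-gain stabilizability]\label{ass:high}
All zeros of the plant have negative real part, and either $CB>0$, or $CB=0$ and $CAB>0>CA^2B$.
\end{assumption}

\begin{remark}
By the root-locus rules, Assumption~\ref{ass:high} says that the eigenvalues of $A-BKC$ stay in a fixed half-plane $\operatorname{Re}s\le-c$ for all large $K$. In particular, the set $\mathcal K=\{K>0:A-BKC\text{ is Hurwitz}\}$ then contains a half-line. As in \cite{source}, the opposite feedback sign is covered by replacing $B$ with $-B$.
\end{remark}

Dividing $(\bx,\xi)$ by $\Delta$ turns the threshold into $1$ and the bias into $I_b/\Delta$. An initial value $\xi_0>1$ then has the same effect as $\xi_0=1$. In the analysis we therefore take $\xi\in[0,1]$ and set
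\begin{equation}\label{eq:notation}
\nu\coloneqq I_b/\Delta,\qquad k\coloneqq\alpha b,\qquad \rho\coloneqq\nu+|y|,\qquad
\sigma\coloneqq\xi-\tfrac12,\qquad \beta\coloneqq\tfrac12\xi(\xi-1).
\end{equation}
Along flows, $\dot\sigma=\rho$ and $\dot\beta=\sigma\rho$. A jump replaces $y_{r-1}$ by $y_{r-1}-ky$ and leaves the other plant coordinates unchanged. It moves $\sigma$ from $\frac12$ to $-\frac12$, and $\beta=0$ on both sides of it.

\section{Large-amplitude analysis}\label{sec:analysis}

The neuron fires at rate $\rho$, so the mean input is close to $-\alpha\rho y$. For $r\ge2$, this can be expressed exactly through
\begin{equation}\label{eq:p}
p\coloneqq y_{r-1}-k\sigma y,\qquad p^+=p,\qquad
\dot p=-k\rho y-k\sigma y_1+\sum_{j=0}^{r-1}a_jy_j+H\eta .
\end{equation}
For $r=2$ and $b>0$, the pair $(y,p)$ is an oscillator with a hardening spring and energy
\begin{equation}\label{eq:E}
E\coloneqq\tfrac12p^2+k\bigl(\tfrac12\nu y^2+\tfrac13|y|^3\bigr).
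\end{equation}
With implied constants that depend only on the plant and $\alpha$,
\begin{gather}
\dot y=p+k\sigma y,\qquad \dot p=-k\rho y+(a_1-k\sigma)p+O(|y|+\norm\eta),\label{eq:osc}\\
\dot E=(a_1-k\sigma)p^2+k^2\sigma\rho y^2+O\bigl(|p|(|y|+\norm\eta)\bigr).\label{eq:Edot}
\end{gather}
The terms containing $\sigma$ can exceed the damping $a_1p^2$. They oscillate quickly where $\rho$ is large, but the neuron slows down at every zero of $y$, where the energy is entirely kinetic. Our first lemma removes these terms by a small correction of $E$. It also covers $r=1$, by means of the following number.

\begin{definition}[Output index]\label{def:index}
If $r=2$ and $b>0$, let $h\coloneqq a_1/2$. If $r=1$, let $h\coloneqq-1$ for $0<k<2$, $h\coloneqq a_0$ for $k=2$, and $h\coloneqq1$ for $k<0$ or $k>2$. Let $\Sigma$ consist of $h$ and the real parts of the zeros. A rate $\gamma\in\R\setminus\{0\}$ is \emph{admissible} if $|\gamma|$ is smaller than the modulus of every nonzero element of $\Sigma$.
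\end{definition}

\begin{lemma}[Corrected energy]\label{lem:energy}
Suppose that $r=1$, or that $r=2$ and $b>0$. Fix $\alpha>0$, $g>0$, and $\ell\in\{-1,1\}$ with $\ell h\le0$. There is $M_0>0$ with the following property. For every $\varepsilon\in(0,\frac12]$ and $\nu>0$, there are constants $D\ge0$ and $c,M>0$ and locally Lipschitz functions $E,W,\zeta$ of the state such that, with $\cE\coloneqq E+D$,
\begin{subequations}\label{eq:corr}
\begin{gather}
c\norm\by^2\le E\le M(\norm\by^2+\norm\by^{r+1}),\qquad
|W-E|\le\varepsilon\cE,\qquad \norm{\zeta-\eta}\le\varepsilon\sqrt\cE,\label{eq:corr-a}\\
\ell W^+\le\ell W,\qquad \zeta^+=\zeta,\label{eq:corr-b}\\
\ell(\dot W-2hE)\le g\cE+M_0\norm\eta^2,\qquad
\norm{\dot\zeta-Q\eta}\le\varepsilon(\sqrt\cE+\norm\eta).\label{eq:corr-c}
\end{gather}
\end{subequations}
For each $\varepsilon$, one can take $D=0$ for all sufficiently large $\nu$.
\end{lemma}

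Since $M_0$ does not depend on $\varepsilon$, the loop between the output dynamics and the zero dynamics has arbitrarily small gain. Adding a quadratic form in $\zeta$ then gives a function that can certify stability as well as instability.

\begin{lemma}[Certificate with a prescribed rate]\label{lem:certificate}
Suppose that $r=1$, or that $r=2$ and $b>0$. Fix $\alpha>0$ and an admissible $\gamma$. For every $\nu>0$, there is a continuous $V:\R^n\times[0,1]\to\R$ such that every solution satisfies
\begin{equation}\label{eq:V}
V(\bz(t))\le e^{2\gamma t}V(\bz_0),
\end{equation}
and the following holds.
\begin{enumerate}
\item[(i)] If $\max\Sigma<\gamma$, there are $c,M>0$ and $D'\ge0$ such that
$c\norm\bx^2-D'\le V\le M(\norm\bx^2+\norm\bx^{r+1})+D'$. Moreover, $D'=0$ for all sufficiently large $\nu$.
\item[(ii)] If $\max\Sigma>\gamma$, there is $\mathbf e\in\R^n$ such that $V(\tau\mathbf e,0)\le-\tau^2$ for all sufficiently large $\tau$.
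\end{enumerate}
\end{lemma}

The remaining plants are studied at large amplitude over short times. For $r\ge2$ and $\lambda\ge1$, define $\bY^\lambda$ by $Y_j^\lambda(\tau)\coloneqq\lambda^{-(r+j)}y_j(\tau/\lambda)$. Its limit dynamics are
\begin{equation}\label{eq:limit}
Y_j'=Y_{j+1}\quad(0\le j<r-1),\qquad Y_{r-1}'=-k|Y_0|Y_0 .
\end{equation}

\begin{lemma}[Emulation at infinity]\label{lem:scaling}
Let $r\ge2$, fix $\alpha,\nu>0$, and let $\bY$ solve \eqref{eq:limit} on $[0,T]$. There is $M$ such that, for every $\varepsilon\in(0,1)$, there are $\delta,\lambda_0>0$ with the following property. If $\lambda\ge\lambda_0$, $\norm{\bY^\lambda(0)-\bY(0)}\le\delta$, $\norm{\eta(0)}\le\lambda^{r+1}$, and $\xi_0\in[0,1]$, then the solution of the NICS exists on $[0,T/\lambda]$ and satisfies there
\begin{equation}\label{eq:scaling}
\norm{\bY^\lambda(\lambda t)-\bY(\lambda t)}\le\varepsilon,\qquad
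\norm{\eta(t)-\eta(0)}\le M(\norm{\eta(0)}+\lambda^r)/\lambda .
\end{equation}
\end{lemma}

For $r\ge3$ and $k>0$, the limit equation has oscillations that grow at each half-turn. For $k<0$, it has solutions that grow monotonically. Both mechanisms survive the approximation error.

\begin{lemma}[Finite escape]\label{lem:escape}
Suppose that $r\ge3$, or that $r=2$ and $b<0$. For all $\alpha,\nu>0$, some solution is unbounded on a bounded time interval.
\end{lemma}

The last case is the undamped oscillator, for which $h=0$ and the limit equation conserves energy. The change of energy over a half-turn is then governed by the values of the neuron state at the zeros of $y$. Both signs occur, and the change can be made to vanish.

\begin{lemma}[Large periodic solutions]\label{lem:periodic}
Suppose that $r=2$, $b>0$, and $a_1=0$. For all $\alpha,\nu>0$, the NICS has periodic solutions of arbitrarily large amplitude.
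\end{lemma}

\section{Global stability of NICSs}\label{sec:main}

The lemmas above cover every relative degree and both signs of $b$. Together they give the main result.

\begin{theorem}[Characterization of global neuro-impulsive stabilization]\label{thm:main}
Consider the NICS \eqref{eq:nics} for a plant \eqref{eq:plant} with $G\not\equiv0$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass:high} holds, and let $\alpha>0$ satisfy $\alpha CB<2$. Then the NICS is ultimately bounded for all $\Delta,I_b>0$. There is $\nu^*$, depending only on the plant and $\alpha$, such that the NICS is $q$-GES, and hence GAS, whenever $I_b\ge\nu^*\Delta$. Here $q=1$ if $r=1$. If $r=2$, then $q=3/2$, and no parameters give a smaller $q$.
\item[(b)] For all $\Delta,I_b,\alpha>0$, the NICS has
\begin{enumerate}
\item[(b1)] a solution that escapes in finite time, if $r\ge3$, or if $r=2$ and $CAB<0$;
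\item[(b2)] an unbounded solution, if some zero has positive real part, or if $\alpha CB\notin[0,2]$, or if $r=2$, $CAB>0$, and $CA^2B>0$;
\item[(b3)] periodic solutions of arbitrarily large amplitude, if $r=2$, $CAB>0$, and $CA^2B=0$.
\end{enumerate}
\item[(c)] Parameters making the NICS $q$-GES for some $q\ge1$ exist if and only if Assumption~\ref{ass:high} holds. If no zero lies on the imaginary axis, the same equivalence holds for GAS and for ultimate boundedness.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The hypotheses give $h<0$ and $\max\Sigma<0$. Choose an admissible $\gamma<0$, so that $\max\Sigma<\gamma$. Lemma~\ref{lem:certificate}(i) yields
\[
c\norm{\bx(t)}^2\le Me^{2\gamma t}\bigl(\norm{\bx_0}^2+\norm{\bx_0}^{r+1}\bigr)+2D'.
\]
Every solution is therefore bounded and defined for all $t\ge0$, and the NICS is ultimately bounded. For large $\nu$ we have $D'=0$, which gives \eqref{eq:ges} with $q=(r+1)/2$.

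Now let $r=2$ and take any parameters. Apply Lemma~\ref{lem:scaling} to the solution of \eqref{eq:limit} from $(1,0)$, for which $Y_1(T)\ne0$ when $T>0$ is small. For large $\lambda$, the solution of the NICS from $\by=(\lambda^2,0)$, $\eta=0$ reaches $|y_1|\ge c\lambda^3$. Thus \eqref{eq:ges} requires $q\ge3/2$.

(b) Claims (b1) and (b3) are Lemmas~\ref{lem:escape} and~\ref{lem:periodic}. In (b2), we may assume that (b1) does not apply, so that $r=1$, or $r=2$ and $b>0$. Each hypothesis of (b2) then gives $\max\Sigma>0$. Choose an admissible $\gamma>0$. By Lemma~\ref{lem:certificate}(ii), some $\bz_0$ has $V(\bz_0)<0$. If the solution from $\bz_0$ were bounded, it would exist for all $t\ge0$ and $V$ would be bounded along it. This contradicts \eqref{eq:V}.

(c) Sufficiency follows from (a). Suppose that Assumption~\ref{ass:high} fails, and fix any parameters. If a case of (b) applies, the NICS is not ultimately bounded, and so it is neither GAS nor $q$-GES. Otherwise, the conditions of Assumption~\ref{ass:high} on $CB$, $CAB$, and $CA^2B$ hold and no zero has positive real part. Some zero must then lie on the imaginary axis, and it remains to exclude $q$-GES in this case.

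Suppose that \eqref{eq:ges} holds, and choose an admissible $\gamma<0$ with $|\gamma|<\gamma_0/q$. Since $0\in\Sigma$, Lemma~\ref{lem:certificate}(ii) applies. Consider the solution from $(\tau\mathbf e,0)$ at the time $t_\tau=(q/\gamma_0)\ln\tau$. By \eqref{eq:ges}, the points $\bz(t_\tau)$ stay in a compact set as $\tau\to\infty$. However, \eqref{eq:V} gives
\[
V(\bz(t_\tau))\le-\tau^{\,2-2|\gamma|q/\gamma_0}\longrightarrow-\infty,
\]
which contradicts the continuity of $V$.
\end{proof}

The resulting design needs no set of initial conditions. One checks Assumption~\ref{ass:high}, picks any $\Delta>0$ and any $\alpha>0$ with $\alpha CB<2$, and takes $I_b\ge\nu^*\Delta$. In relative degree two, this places no restriction on $\alpha$. For an SOF-stabilizable plant that violates Assumption~\ref{ass:high} and has no imaginary-axis zero, the semi-global conclusion of \cite[Theorem~11]{source} cannot be made global by any tuning.

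The boundedness suggested in \cite[Section~V]{source} concerns $\mathcal K=(K_{\min},\infty)$ and $|1-\alpha CB|\le1$. Part (a) proves it under Assumption~\ref{ass:high} when $\alpha CB\ne2$. That endpoint has to be excluded: for $A=B=C=1$ and $\alpha=2$, jumps only change the sign of the state, and $|x(t)|=e^t|x_0|$.

\section{Examples}\label{sec:examples}

The motor-driven inverted pendulum of \cite[Section~VI]{source} has $G(s)=1/(s^3+4s^2+4s-2)$ and $\mathcal K=(2,18)$. Its relative degree is three. By Theorem~\ref{thm:main}(b1), every parameter choice leaves initial conditions from which the linearized model escapes in finite time.

If the torque is the input, a corresponding model is $\ddot y=y-2\dot y+u$. Here $CB=0$, $CAB=1$, and $CA^2B=-2$, so Assumption~\ref{ass:high} holds. For $\alpha=1$, an explicit bias can be certified with $W=E+py$, where $E$ is given by \eqref{eq:E}. This function is unchanged at jumps, and
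\[
\dot W=-(1+\sigma)p^2-(1-\sigma)\rho y^2-(1+\sigma)^2py+\bigl(2-(1+\sigma)^2\bigr)y^2 .
\]
Using $(1+\sigma)^2|py|\le\frac34(1+\sigma)p^2+\frac13(1+\sigma)^3y^2$ and $|\sigma|\le\frac12$, we obtain for $\nu\ge6$
\[
\dot W\le-\tfrac18p^2-\tfrac12\rho y^2+\tfrac{23}8y^2\le-\tfrac18p^2-\tfrac1{48}\rho y^2 .
\]
Since $W$ lies between two positive multiples of $p^2+\rho y^2$, the loop is $\frac32$-GES whenever $I_b\ge6\Delta$.

Next, take a minimal realization of $G(s)=(s+1)/(s^3+s^2-1)$. It is unstable and minimum phase. Its SOF polynomial is $s^3+s^2+Ks+K-1$, so $\mathcal K=(1,\infty)$. Since $G(s)=s^{-2}+O(s^{-5})$, we have $CA^2B=0$, and Theorem~\ref{thm:main}(b3) shows that the NICS is never GAS. An infinite upward gain margin is thus not sufficient.

Finally, the restriction on imaginary-axis zeros in Theorem~\ref{thm:main}(c) cannot be removed. The plant $\dot y=y-\eta+u$, $\dot\eta=y$ has a zero at the origin. With $\alpha=1$, each jump sets $y$ to $0$, and the next flow, of length $T$, multiplies $\eta$ by $1-T^2/2+O(T^3)$. If $\Delta/I_b$ is small, this factor lies in $(0,1-T^2/4)$ for all $0<T\le\Delta/I_b$. Hence $\norm{\bx(t)}\le M\norm{\bx_0}$. The dwell times of each solution are then bounded below, and $\bx(t)\to\mathbf0$. This NICS is GAS, although by Theorem~\ref{thm:main}(c) it is not $q$-GES for any $q$.

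\section{Conclusion}\label{sec:conclusion}

Among SISO LTI plants with nonzero transfer function, a single proportional spiking neuron achieves global exponential decay with polynomial overshoot exactly for those that are uniformly stabilizable by high gain. In the absence of imaginary-axis zeros, these are also exactly the plants for which it achieves GAS.

Two borderline questions remain. We have not characterized GAS when zeros on the imaginary axis are the only reason that Assumption~\ref{ass:high} fails. For minimum-phase plants of relative degree two with $CAB>0$ and $CA^2B=0$, we have excluded a common ultimate bound but have not decided whether each individual solution is bounded.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
\emph{Case $r=1$, $k\ne2$.} Let $\vartheta=\ln\bigl((1-k)^2\bigr)$ if $k\ne1$, and $\vartheta=-1$ if $k=1$. Then $\sgn\vartheta=h=-\ell$. Take $\zeta=\eta$ and $W=E=\mu e^{\vartheta\xi}y^2$, with $\mu>0$ so large that $\norm{Py}\le\varepsilon\sqrt E$. A jump leaves $W$ unchanged if $k\ne1$. If $k=1$, then $W^+=0$ and $\ell=1$. Along flows,
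$\dot W=(\vartheta\rho+2a_0)E+2\mu e^{\vartheta\xi}yH\eta$, so Young's inequality gives
\[
\ell(\dot W-2hE)\le(M_\varepsilon-|\vartheta|\rho)E+\norm\eta^2,
\]
with $M_\varepsilon$ independent of $\nu$. The first term is positive only if $|y|<M_\varepsilon/|\vartheta|$, so it is at most $gD$ for some $D$. We can take $D=0$ if $\nu\ge M_\varepsilon/|\vartheta|$. This proves \eqref{eq:corr} with $M_0=1$.

\emph{Case $r=1$, $k=2$.} Jumps reverse the signs of $y$ and $\sigma$ and preserve $\rho$. For a constant $R\ge0$, the functions
\[
W=E=y^2,\qquad \zeta=\eta-P\frac{\sigma y}{\rho+R}
\]
are therefore unchanged at jumps. We have $|\dot W-2hE|=|2yH\eta|\le gE+\norm H^2\norm\eta^2/g$ and
\[
\dot\zeta-Q\eta=P\left(\frac{Ry}{\rho+R}-\frac{\sigma(\nu+R)\dot y}{(\rho+R)^2}\right).
\]
With $M$ depending only on the plant, it follows that
\[
\norm{\zeta-\eta}\le\frac{M|y|}{\nu+R},\qquad
\norm{\dot\zeta-Q\eta}\le MR+\frac{M(|y|+\norm\eta)}{\nu+R}.
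\]
If $\nu\ge2M/\varepsilon$, take $R=D=0$. Otherwise, take $R=2M/\varepsilon$ and $D=(2MR/\varepsilon)^2$.

\emph{Case $r=2$, $b>0$.} Take $\zeta=\eta$ and $E$ as in \eqref{eq:E}. The bounds on $E$ in \eqref{eq:corr-a} follow from $y_1=p+k\sigma y$. In the rest of the proof, $M$ depends only on the plant and $\alpha$. Let $\omega_0\ge1$, to be chosen below. Set $D=0$ if $\nu\ge\omega_0^2$ and $D=\omega_0^6$ otherwise, and define
\[
\omega\coloneqq(\nu^3+\cE)^{1/6}\ge\omega_0,\qquad R\coloneqq\omega^{5/3}.
\]
From \eqref{eq:E} and $\omega^2\le\nu+\cE^{1/3}$,
\begin{equation}\label{eq:sizes}
\omega|y|+|p|+|\dot y|\le M\sqrt\cE,\qquad \rho y^2\le M\cE,\qquad \sqrt\cE\le\omega^3 .
\end{equation}
Moreover, $\dot R/R=\frac5{18}\dot E/(\nu^3+\cE)$, so \eqref{eq:Edot} gives
\begin{equation}\label{eq:Rdot}
\cE|\dot R|/R\le|\dot E|\le M(\cE+\sqrt\cE\norm\eta).
\end{equation}
Call a term \emph{negligible} if its modulus is at most $M(\omega^{-1/3}\cE+\sqrt\cE\norm\eta)$, and write $\simeq$ for equality up to such terms. By \eqref{eq:osc}, \eqref{eq:Edot}, and \eqref{eq:sizes},
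\begin{equation}\label{eq:three}
\dot E\simeq(2h-k\sigma)p^2+k^2\sigma\rho y^2,\qquad
\tfrac{\mathrm d}{\mathrm dt}(py)\simeq p^2-k\rho y^2,\qquad
\tfrac{\mathrm d}{\mathrm dt}(\beta y^2)\simeq\sigma\rho y^2 .
\end{equation}

Two more functions are needed for the term $\sigma p^2$. Let
\[
\chi\coloneqq\frac R{\rho+R},\qquad
\psi\coloneqq\frac{1-\chi^2}\rho=\frac{\chi(1+\chi)}R,\qquad
\Gamma\coloneqq\beta p^2\psi,\qquad \Lambda\coloneqq py\chi .
\]
Since $\partial_\rho\chi=-\chi^2/R$ and $\partial_R\chi=\chi(1-\chi)/R$, we have $\psi\le\min(1/\rho,2/R)$ and $|\partial_\rho\psi|,|\partial_R\psi|\le3/R^2$. Differentiation gives
\[
\dot\Gamma=\sigma(1-\chi^2)p^2+2\beta p\dot p\,\psi+\beta p^2\dot\rho\,\partial_\rho\psi+\beta p^2\dot R\,\partial_R\psi .
\]
The second term is bounded by $M|p|\bigl(|y|+(|p|+\norm\eta)/R\bigr)$. Since $|\dot\rho|\le|\dot y|$, the third is bounded by $M\cE\omega^3/R^2=M\omega^{-1/3}\cE$. By \eqref{eq:Rdot}, the fourth is bounded by $M(\cE+\sqrt\cE\norm\eta)/R$. Hence $\dot\Gamma\simeq\sigma(1-\chi^2)p^2$.

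At fixed $R$, the derivative of $y\chi$ with respect to $y$ is $\kappa\coloneqq(1+\nu/R)\chi^2$, and $\chi^2\le\kappa\le1$. Thus
\[
\dot\Lambda=\kappa p\dot y+\dot p\,y\chi+py\chi(1-\chi)\dot R/R .
\]
The second term is negligible by \eqref{eq:osc}, because $\rho\chi y^2\le Ry^2\le M\omega^{-1/3}\cE$. The third is negligible by \eqref{eq:Rdot} and $|py|\le M\cE/\omega$. Hence $\dot\Lambda\simeq\kappa p^2$.

Now define
\[
W\coloneqq E-hpy-k^2\beta y^2+k\Gamma-\tfrac12\ell k\Lambda .
\]
Every term is unchanged at jumps, and $|W-E|\le M\cE/\omega$. Combining \eqref{eq:three} with the two derivatives just computed,
\[
\ell\dot W\simeq\ell h(p^2+k\rho y^2)-kp^2\bigl(\ell\sigma\chi^2+\tfrac12\kappa\bigr)\le2\ell hE .
\]
The inequality uses $\ell h\le0$, $p^2+k\rho y^2\ge2E$, $|\sigma|\le\frac12$, and $\kappa\ge\chi^2$. Therefore
\[
\ell(\dot W-2hE)\le\Bigl(M\omega_0^{-1/3}+\frac g2\Bigr)\cE+\frac{M^2}{2g}\norm\eta^2,\qquad
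\norm{\dot\zeta-Q\eta}=\norm{Py}\le\frac{M\sqrt\cE}{\omega_0}.
\]
Taking $M_0=M^2/(2g)$, and then $\omega_0$ large in terms of $M$, $g$, and $\varepsilon$, proves \eqref{eq:corr}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Let $\ell=\sgn(\gamma-h)$ and $g=|\gamma-h|$. Admissibility implies that $g>0$, that $\ell h\le0$, and that $Q-\gamma I$ has no eigenvalue on the imaginary axis. Solving a Lyapunov equation on each of its stable and unstable subspaces, and rescaling, gives a symmetric $X$ with
\[
(Q-\gamma I)^\top X+X(Q-\gamma I)\preceq-I .
\]
This $X$ is positive definite if $Q-\gamma I$ is Hurwitz, and has a negative eigenvalue otherwise. Apply Lemma~\ref{lem:energy}, set $L=2M_0+1$, and define
\[
V\coloneqq\ell W+L\zeta^\top X\zeta+gD/\gamma .
\]
By \eqref{eq:corr-b}, $V$ does not increase at jumps. Since $\ell(h-\gamma)=-g$, along flows
\begin{align*}
\dot V-2\gamma V
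&\le\ell(\dot W-2hE)-2g\cE+2\ell\gamma(E-W)-L\norm\zeta^2+2L\zeta^\top X(\dot\zeta-Q\zeta)\\
&\le-g\cE-\norm\zeta^2+M_1\varepsilon(\cE+\norm\zeta^2).
\end{align*}
The second line uses \eqref{eq:corr-a}, \eqref{eq:corr-c}, and $\norm\eta^2\le2\norm\zeta^2+2\varepsilon^2\cE$. The constant $M_1$ is independent of $\varepsilon$ and $\nu$. Fix $\varepsilon$ with $M_1\varepsilon\le\min(g,1)$ and $\varepsilon+L\norm X\varepsilon^2\le\frac12$. Then $\dot V\le2\gamma V$, which proves \eqref{eq:V}.

In case (i), $\ell=1$ and $X$ is positive definite. Up to an additive multiple of $D$, the function $V$ then lies between two positive multiples of $E+\norm\zeta^2$. By \eqref{eq:corr-a}, the same holds with $\eta$ in place of $\zeta$. The bounds on $E$ give (i), with $D'$ a multiple of $D$.

In case (ii), either $\ell=-1$ or $X$ has a negative eigenvalue. If $\ell=-1$, take a ray with $\by\ne0$ and $\eta=0$. On it, $V\le-E/2+M\le-c\tau^2+M$. Otherwise, take $\by=0$ and $\eta=\tau v$ with $v^\top Xv<0$. Then $E=0$, so $W$ and $\zeta-\eta$ are bounded, and $V=L\tau^2v^\top Xv+O(\tau)$. In both cases, rescaling the direction of the ray gives (ii).
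\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Let $\mathbf Z$ be $\bY^\lambda$ with its last component replaced by $\lambda^{1-2r}p(\tau/\lambda)$, and let $\tilde\eta(\tau)=\lambda^{-r-1}\eta(\tau/\lambda)$. Both are continuous across jumps, and
$\norm{\mathbf Z-\bY^\lambda}\le\frac12|k|\lambda^{1-r}|Z_0|$.
Let $\mathbf f$ be the vector field of \eqref{eq:limit}. Since $r\ge2$, equations \eqref{eq:normal} and \eqref{eq:p} give
\[
\mathbf Z'=\mathbf f(\mathbf Z)+O(1/\lambda),\qquad \tilde\eta'=O(1/\lambda),
\]
uniformly for $\xi\in[0,1]$ and $(\mathbf Z,\tilde\eta)$ in a bounded set. The field $\mathbf f$ is locally Lipschitz. As long as $\norm{\mathbf Z-\bY}\le1$ and $\norm{\tilde\eta}\le2$, Gronwall's inequality therefore yields $\norm{\mathbf Z-\bY}\le M(\delta+1/\lambda)$ and $\norm{\tilde\eta}\le1+M/\lambda$. For small $\delta$ and large $\lambda$, the solution cannot leave this region before $\tau=T$, and its jumps cannot accumulate inside it. This gives existence and the first bound in \eqref{eq:scaling}. The second follows from $\dot\eta=Q\eta+Py$ and $|y|\le M\lambda^r$.
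\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $\mathcal P$ be the nonnegative orthant of $\R^r$ if $k<0$, and its face $\{Y_0=0\}$ if $k>0$. Let $\mathcal S=\{\bY\in\mathcal P:\max_jY_j=1\}$, and consider a solution of \eqref{eq:limit} that starts in $\mathcal S$. Its first nonzero initial component is positive, so $Y_0>0$ for small $\tau>0$.

If $k<0$, all components are strictly increasing. For any small $T>0$, they are all positive at $T$, and $Y_1(T)>Y_1(0)$.

If $k>0$, then $r\ge3$. While $Y_0$ is positive, it lies below its Taylor polynomial of degree $r-1$, so the solution cannot blow up. Suppose that $Y_0$ stayed positive forever. The decreasing function $Y_{r-1}$ would then stay nonnegative, since otherwise $Y_0\to-\infty$. But then $Y_0$ would be nondecreasing, and eventually $Y_{r-1}'\le-c$, a contradiction. So $Y_0$ has a first positive zero $T$.

Put $\pi_i=Y_i(0)T^i/i!\ge0$ and $w(\tau)=kY_0(\tau)^2(T-\tau)^{r-1}/(r-1)!$. Write $(i)_j=i(i-1)\cdots(i-j+1)$, with $(i)_0=1$. Taylor's formula gives, for $0\le j\le r-1$,
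\[
T^jY_j(T)=\sum_{i=1}^{r-1}(i)_j\pi_i-(r-1)_j\int_0^T\Bigl(\frac T{T-\tau}\Bigr)^jw(\tau)\dd\tau .
\]
The case $j=0$ shows that $\int_0^Tw=\sum_i\pi_i$. Since $w>0$ on $(0,T)$, we obtain for $j\ge1$
\[
T^jY_j(T)<\sum_{i=1}^{r-1}\bigl((i)_j-(r-1)_j\bigr)\pi_i\le0 .
\]
For $j=1$, keeping only the term $i=1$ gives $-Y_1(T)>(r-2)Y_1(0)\ge Y_1(0)$. In particular, $Y_0$ changes sign at $T$.

All these inequalities are strict, and $y$ is continuous along solutions of the NICS. Lemma~\ref{lem:scaling} therefore transfers them to the NICS for scaled initial data near $\bY(0)$. For $k>0$, we apply it on an interval slightly longer than $[0,T]$ and use a zero of $Y_0^\lambda$ near $T$. A finite cover of $\mathcal S$ now gives $\varepsilon,\bar T>0$ and $\lambda_0\ge1$ with the following property. If $\lambda\ge\lambda_0$, $\bY^\lambda(0)\in\mathcal S$, and $\norm{\eta(0)}\le\lambda^{r+1}$, then, whatever $\xi_0$ is, there is $t\in(0,\bar T/\lambda]$ with
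\begin{equation}\label{eq:step}
-\sgn(k)\,\by(t)\in\mathcal P,\qquad
|y_1(t)|\ge y_1(0)+\varepsilon\lambda^{r+1},\qquad
\norm{\eta(t)}\le\norm{\eta(0)}+M\lambda^r .
\end{equation}
Increase $\lambda_0$ so that $M\le\varepsilon\lambda_0$.

Let $\Omega$ be the set of plant states with $\by\in\mathcal P$ and $y_1\ge\max(\norm\eta,\lambda_0^{r+1})$. For a state in $\Omega$, the choice $\lambda=\max_jy_j^{1/(r+j)}$ meets the conditions above, and $\lambda^{r+1}\ge y_1$. By \eqref{eq:step}, the solution reaches $\Omega\cup(-\Omega)$ within time $\bar Ty_1^{-1/(r+1)}$, with $|y_1|$ multiplied by at least $1+\varepsilon$. By symmetry, this step can be repeated indefinitely. The values of $|y_1|$ grow geometrically, so the durations of the steps have a finite sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
Consider the initial conditions
\[
y=0,\qquad y_1=p=\lambda^3,\qquad \xi=\theta\in[\tfrac14,\tfrac34],\qquad \eta=\eta_0,\quad\norm{\eta_0}\le M_2\lambda^2,
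\]
where $M_2$ is any fixed constant. All estimates below are for $\lambda\to\infty$ and are uniform in $\theta$ and $\eta_0$.

\emph{The half-turn.} Equation \eqref{eq:limit} conserves $Y_1^2/2+k|Y_0|^3/3$, and its solution from $(0,1)$ first returns to $Y_0=0$ at a time $T_*$, with $Y_1(T_*)=-1$. Apply Lemma~\ref{lem:scaling} on a slightly longer interval. For large $\lambda$, we have $Y_1^\lambda\ge\frac12$ near $0$ and $Y_1^\lambda\le-\frac12$ near $T_*$, while $Y_0^\lambda\ge c$ in between. So $y$ has a first positive zero $t_*$, with $\lambda t_*\to T_*$, and on $[0,t_*]$
\begin{equation}\label{eq:half}
c\lambda^3\min(t,t_*-t)\le y\le M\lambda^2,\qquad
|p|+|\dot y|\le M\lambda^3,\qquad \norm{\eta-\eta_0}\le M\lambda .
\end{equation}
Let $\phi(t)=\theta+\int_0^t\rho$ and $\saw(u)=u-\lfloor u\rfloor-\frac12$, so that $\sigma=\saw(\phi)$ between jumps. With $J=\int_0^{T_*}Y_0>0$,
\begin{equation}\label{eq:phase}
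\phi_*\coloneqq\phi(t_*)=\theta+\lambda(J+o(1)).
\end{equation}
Taking $\phi$ as the independent variable, $(t,y,p,\eta)$ solves an ordinary differential equation that is locally Lipschitz in these variables and piecewise continuous in $\phi$. Its solution depends continuously on $(\lambda,\theta,\eta_0)$. Since $y$ crosses zero strictly monotonically, so do $t_*$, $\phi_*$, $p(t_*)$, and $\eta(t_*)$.

\emph{The change of energy.} Integration by parts gives $\int_0^{t_*}\sigma\rho y^2=-2\int_0^{t_*}\beta y\dot y=O(\lambda^4)$. Hence \eqref{eq:Edot}, \eqref{eq:half}, and $a_1=0$ imply
\begin{equation}\label{eq:dE}
E(t_*)-E(0)=-k\int_0^{t_*}\sigma p^2\dd t+O(\lambda^4).
\end{equation}
Fix $L\ge1$ and put $t_L=L\lambda^{-3/2}$. On $[t_L,t_*-t_L]$, use $\sigma=\dot\beta/\rho$ to write
\[
\int\sigma p^2\dd t=\Bigl[\frac{\beta p^2}\rho\Bigr]-\int\frac{2\beta p\dot p}\rho\dd t+\int\frac{\beta p^2\dot y}{\rho^2}\dd t .
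\]
On this interval $\rho\ge cL\lambda^{3/2}$, so the boundary term is $O(\lambda^{9/2}/L)$. Since $|\dot p|\le k\rho y+M\lambda^3$, the first integral on the right is $O(\lambda^4)$. The modulus of the second is at most $M\lambda^3\int_{t_L}^\infty t^{-2}\dd t=M\lambda^{9/2}/L$. These constants do not depend on $L$.

On the two remaining intervals, let $\tau\in[0,L]$. At $t=\lambda^{-3/2}\tau$, Lemma~\ref{lem:scaling} shows that $p$ and $\dot y$ equal $\lambda^3(1+o(1))$, and so $\phi=\theta+\tau^2/2+o(1)$. At $t=t_*-\lambda^{-3/2}\tau$, they equal $-\lambda^3(1+o(1))$, and $\phi=\phi_*-\tau^2/2+o(1)$. A phase error of size $\delta$ changes $\saw$ by at most $\delta$, except where the phase is within $\delta$ of an integer. The measure of these $\tau\in[0,L]$ tends to zero with $\delta$, uniformly in $\theta$ and $\phi_*$. Since $\saw$ is odd almost everywhere, the two intervals contribute
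\[
\lambda^{9/2}\left(\int_0^L\bigl(\saw(\theta+\tfrac12\tau^2)-\saw(-\phi_*+\tfrac12\tau^2)\bigr)\dd\tau+o(1)\right).
\]
Define
\[
F(\theta)\coloneqq\int_0^\infty\saw(\theta+\tfrac12\tau^2)\dd\tau=\int_0^\infty\frac{\saw(\theta+u)}{\sqrt{2u}}\dd u .
\]
As $\saw$ has a bounded primitive, the tail beyond $\tau=L$ is $O(1/L)$, uniformly in $\theta$. Thus $F$ is well defined, continuous, and $1$-periodic. Letting $\lambda\to\infty$ and then $L\to\infty$ in \eqref{eq:dE}, we obtain
\begin{equation}\label{eq:asymptotic}
\frac{E(0)-E(t_*)}{k\lambda^{9/2}}=F(\theta)-F(-\phi_*)+o(1).
\end{equation}

Almost everywhere, $\saw(u+\frac14)-\saw(u-\frac14)=-\frac12\sgn\cos2\pi u$. With $f(u)=(2u)^{-1/2}$, this gives
\[
F(\tfrac14)-F(-\tfrac14)=-\frac12\sum_{j\ge0}\int_j^{j+1/4}\bigl(f(u)-f(u+\tfrac14)-f(u+\tfrac12)+f(u+\tfrac34)\bigr)\dd u<0,
\]
because $f$ is strictly convex. By periodicity, $F(\frac34)-F(-\frac34)>0$.

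\emph{Closing the orbit.} For a large integer $N$, consider the box
\[
\lambda\in\Bigl[\frac N{2J},\frac{2N}J\Bigr],\qquad \theta\in[\tfrac14,\tfrac34],\qquad \eta_0\in[-N^2,N^2]^{n-2},
\]
on which $\norm{\eta_0}\le M_2\lambda^2$ with $M_2$ independent of $N$. Define a continuous map on it by
\[
\Psi_1=\phi_*-\theta-N,\qquad
\Psi_2=\frac{E(0)-E(t_*)}{k\lambda^{9/2}}+F(-\phi_*)-F(-\theta),\qquad
\Psi_3=\eta(t_*)+\eta_0 .
\]
By \eqref{eq:phase}, \eqref{eq:asymptotic}, and \eqref{eq:half},
\[
\Psi_1=J\lambda-N+o(N),\qquad \Psi_2=F(\theta)-F(-\theta)+o(1),\qquad \Psi_3=2\eta_0+O(N).
\]
For large $N$, each scalar component is negative on the corresponding lower face of the box and positive on the upper one. The Poincar\'e--Miranda theorem gives a point at which all components vanish.

At this point, $\phi_*=\theta+N$, so $\xi(t_*)=\theta$ and $F(-\phi_*)=F(-\theta)$. Hence $E(t_*)=E(0)$, which together with $y(t_*)=0$ and $y_1(t_*)<0$ gives $y_1(t_*)=-\lambda^3$. Also, $\eta(t_*)=-\eta_0$. Therefore $\bz(t_*)=(-\bx_0,\theta)$, and by symmetry the solution has period $2t_*$. Its amplitude is at least $cN^3$, and $N$ can be arbitrarily large.
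\end{proof}

\begin{thebibliography}{99}

\bibitem{petri2024} E.~Petri et al., ``Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective,'' arXiv:2409.06353, 2024.

\bibitem{petri2025} E.~Petri et al., ``Emulation-based neuromorphic control for the stabilization of LTI systems,'' arXiv:2511.11875, 2025.

\bibitem{eilers2025} L.~Eilers et al., ``On the stability of event-based control with neuronal dynamics,'' arXiv:2511.18015, 2025.

\bibitem{petri2026} E.~Petri, R.~Postoyan, E.~Steur, and W.~P.~M.~H. Heemels, ``Robust stabilization with spiking neuronal communication,'' arXiv:2609.05054, 2026.

\bibitem{eilers2026} L.~Eilers and J.-P. Pfister, ``Stability analysis of nonlinear spiking control systems,'' arXiv:2612.27257, 2026.

\bibitem{source} C.~Fernandez Lorden, E.~Petri, W.~P.~M.~H. Heemels, and A.~Franci, ``Proportional neuro-impulsive control of SISO LTI systems,'' arXiv:2611.13043, 2026.

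\bibitem{karetnyi1977} O.~Ya. Karetnyi and M.~L. Yudkevich, ``Stability of systems with combined pulse modulation,'' \emph{Autom. Remote Control}, vol.~38, no.~4, pp.~487--491, 1977.

\bibitem{gelig1998} A.~Kh. Gelig and A.~N. Churilov, \emph{Stability and Oscillations of Nonlinear Pulse-Modulated Systems}. Birkh\"auser, 1998.

\bibitem{briat2013} C.~Briat, ``Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{corless1991} M.~Corless, ``Simple adaptive controllers for systems which are stabilizable via high gain feedback,'' \emph{IMA J. Math. Control Inform.}, vol.~8, 1991.

\bibitem{forni2019} F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{andrieu2008} V.~Andrieu, L.~Praly, and A.~Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.

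\bibitem{kiguradze1993} I.~T. Kiguradze and T.~A. Chanturia, \emph{Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations}. Kluwer, 1993.

\bibitem{astashova2014} I.~Astashova, ``On quasi-periodic solutions to a higher-order Emden--Fowler type differential equation,'' \emph{Boundary Value Problems}, 2014.

\bibitem{goebel2012} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{kulpa1997} W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{Amer. Math. Monthly}, vol.~104, 1997.

\bibitem{ilchmann2007} A.~Ilchmann, E.~P. Ryan, and P.~Townsend, ``Tracking with prescribed transient behavior for nonlinear systems of known relative degree,'' \emph{SIAM J. Control Optim.}, vol.~46, 2007.

\end{thebibliography}

\end{document}
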